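# Box-Constrained Fair Rate Allocation over a Generalized Symmetric Polymatroid at the Cost of Sorting

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study weighted $\theta$-fair rate allocation among $n$ users with a common exponent $\theta$, individual lower and upper rate bounds, and a generalized symmetric rank function $\phi(p(S))$. The fastest algorithm known to us takes quadratic time. We give a deterministic exact algorithm in the unit-cost real model. It sorts five lists, builds tables independent of $\phi$ in $\mathcal{O}(n\log^* n)$ time, and then finishes in $\mathcal{O}(n)$ time. Its total time, $\mathcal{O}(n\log n)$, is optimal for algebraic computation trees with a rank oracle. Its $\mathcal{O}(n)$ evaluations of $\phi$ are optimal for deterministic algorithms that treat $\phi$ as a black box. The algorithm rests on a structural theorem: the exponentially many rank constraints can be replaced by one chain of $n$ constraints without changing the fair allocation.**

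## I. Introduction

Suppose that a set $E$ of $n$ users shares a Gaussian uplink, and user $j$ is received with signal-to-noise ratio $p_j>0$. A rate vector is achievable when the total rate of each group $S$ is at most $\log(1+p(S))$, where $p(S)=\sum_{j\in S}p_j$ [16]. More generally, let $\phi$ be concave and strictly increasing on $\mathbb{R}_+$ with $\phi(0)=0$. The rank function $r(S)=\phi(p(S))$ defines the *generalized symmetric polymatroid*
$$\Omega=\{x\in\mathbb{R}_+^E : x(S)\le r(S)\ \ \forall S\subseteq E\}.$$
Service agreements add guaranteed rates $a\in\Omega$ and positive rate caps $b\ge a$, which leave the region
$$\Omega'=\{x\in\Omega: a\le x\le b\}.$$
Given $\theta>0$ and weights $w_j>0$, the $\theta$-fair utilities [10] are
$$f_j(x_j)=\begin{cases} w_jx_j^{1-\theta}/(1-\theta), & \theta\ne1,\\ w_j\ln x_j, & \theta=1,\end{cases}$$
with $f_j(0)=-\infty$ when $\theta\ge1$. **Fair Rate Allocation (FRA)** is the problem of maximizing $\sum_{j\in E}f_j(x_j)$ over $\Omega'$.

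Without the box, FRA is covered by the decomposition methods of Fujishige [5] and Groenevelt [8]; see also [13] for the Gaussian channel. The box destroys the generalized symmetry. Wan, Wang, Yuan, Zhang and Mao [18] nevertheless solved FRA in $\mathcal{O}(n^2)$ time for strictly concave $\phi$, and we know of no better published bound. With $s_j=w_j^{1/\theta}$, their algorithm first sorts the users by each of the five ratios
$$s_j/p_j,\quad a_j/p_j,\quad b_j/p_j,\quad a_j/s_j,\quad b_j/s_j. \tag{1}$$
It then spends linear time on each of up to $n$ levels of recursion.

Two neighboring problems have $\mathcal{O}(n\log n)$ algorithms. One is the maximization of a linear function over $\Omega'$ [19]; see [12] for a general decomposition method for linear objectives with a box. The other is allocation under nested constraints with a quadratic objective [9], [17], or with an objective that reduces to a quadratic one [11].

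This paper determines the complexity of FRA. We prove the following.

- Given the five orders (1), a preprocessing that does not involve $\phi$ takes $\mathcal{O}(n\log^*n)$ time. After it, FRA is solved in $\mathcal{O}(n)$ time for any $\phi$ as above with $a\in\Omega$ (Theorem 5.5). For example, a change in the noise level or bandwidth is handled in linear time.
- From scratch, FRA therefore takes $\mathcal{O}(n\log n)$ time and $\mathcal{O}(n)$ evaluations of $\phi$. The first bound is optimal for algebraic computation trees with a rank oracle, and the second for deterministic algorithms with black-box access to $\phi$ (Theorems 6.1 and 6.2).

We first show that FRA has the same optimum as a relaxation with $n$ nested constraints. Computing the right-hand sides of this relaxation and solving it are instances of the two neighboring problems. To bring both below $n\log n$ after sorting, we express each as a search for a monotone path in a grid whose entries are determined by $2n$ weighted points.

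The search follows the SMAWK algorithm of Aggarwal et al. [1]. Representing a matrix by sums over a sparse point set is also a known idea [14], [7], but the random-access structure in [7] needs $\mathcal{O}(n\log n)$ preprocessing and logarithmic time per entry. We add two ingredients. The first is a family of tables that serves all accesses of the search in linear total time. The second is an elimination rule that makes the search valid for rank values.

Arithmetic, comparisons, evaluating $\phi$, and computing each $s_j$ have unit cost. We write $[i]=\{1,\dots,i\}$, identify $E$ with $[n]$, and put $x(S)=\sum_{j\in S}x_j$. The symbols $\vee$ and $\wedge$ denote maximum and minimum, $y^+=y\vee0$, and $\log^*$ is the iterated logarithm.

## II. Basic Properties of the Polymatroid

This section collects some standard facts; see [6], [15] for background. For $j\in T\subseteq E$, let $\partial_j(T)=r(T)-r(T\setminus\{j\})$. The slope of a chord of $\phi$ does not increase when its endpoints move to the right. Hence
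$$\partial_j(T)\le\partial_j(S)\qquad\text{for } j\in S\subseteq T, \tag{2}$$
which says that $r$ is submodular, and
$$r(Z)-r(Y)\le\frac{\partial_j(T)}{p_j}\,p(Z\setminus Y)\qquad\text{for } j\in T\subseteq Y\subseteq Z. \tag{3}$$

**Lemma 2.1:** For vectors $v\le v'$ and sets $X,Y\subseteq E$,
$$(r-v')(X\cup Y)-(r-v')(Y)\le(r-v)(X)-(r-v)(X\cap Y).$$

*Proof.* Submodularity gives $r(X\cup Y)-r(Y)\le r(X)-r(X\cap Y)$, and $v'(X\setminus Y)\ge v(X\setminus Y)$. ■

Taking $v'=v$ shows that unions and intersections of minimizers of $r-v$ are minimizers. So there is a *maximal minimizer*, which contains all the others. A set $T$ is *tight* for $x\in\Omega$ if $x(T)=r(T)$. The tight sets are exactly the minimizers of $r-x$.

**Lemma 2.2:** If $T$ is tight for $x\in\Omega$, then there is a number $\mu$ such that $x_j\ge\mu p_j$ for $j\in T$ and $x_j\le\mu p_j$ for $j\notin T$.

*Proof.* Let $j\in T$ and $k\notin T$. Feasibility and tightness give $x_j\ge\partial_j(T)$ and $x_k\le r(T\cup\{k\})-r(T)$. By (3), $x_k/p_k\le x_j/p_j$. ■

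**Lemma 2.3:** FRA has a unique optimal solution, and it is positive.

*Proof.* If $T$ is tight for $a$ and $j\in T$, then $a_j\ge\partial_j(T)>0$. The zero coordinates of $a$ can therefore be raised slightly to give a positive $z\in\Omega'$. The objective is upper semicontinuous on the compact set $\Omega'$, so it attains a finite maximum at some $x$.

For $\theta\ge1$, finiteness forces $x$ to be positive. For $\theta<1$, moving to $x+\varepsilon(z-x)$ would gain order $\varepsilon^{1-\theta}$ on any zero coordinate and lose $\mathcal{O}(\varepsilon)$ on the others, so again $x$ is positive. Strict concavity gives uniqueness. ■

## III. A Chain Relaxation

In this section we replace the rank constraints by a chain, and then describe the optimum in terms of water levels. Number the users so that
$$s_1/p_1\ge s_2/p_2\ge\dots\ge s_n/p_n. \tag{4}$$
For $0\le i\le n$, define the *prefix rank*
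$$R_i=\min_{T\subseteq E}\{r(T)+b([i]\setminus T)-a(T\setminus[i])\}. \tag{5}$$
This is the value at $[i]$ of the bi-truncated rank function [6], [18]. Since $a\in\Omega$, we have $R_0=0$. Let
$$Q=\{z\in\mathbb{R}^E: a\le z\le b,\ \ z([i])\le R_i\ \ \forall i\in[n]\}.$$
The identity $z([i])=z(T)+z([i]\setminus T)-z(T\setminus[i])$ shows that $\Omega'\subseteq Q$.

The inclusion can be strict, and the tight sets of the optimum need not be prefixes. For example, take $p=(1,1)$, $\phi(1)=2$, $\phi(2)=3$, $s=(10,1)$, $a=0$ and $b=(\frac12,5)$. The only non-empty tight set of the optimum $(\frac12,2)$ is $\{2\}$, and $(0,\frac52)\in Q\setminus\Omega'$.

We use the following form of the level-set optimality condition of [5].

**Lemma 3.1:** Let $x\in Q$ and $U_\ell=\{j: x_j\le s_j\ell\}$. If $z(U_\ell)\le x(U_\ell)$ for all $z\in Q$ and $\ell>0$, then $x$ is the unique maximizer of $\sum_jf_j$ over $Q$.

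*Proof.* For small $\ell$, the set $U_\ell$ consists of the zero coordinates of $x$. Since $Q$ contains a positive vector, there are none. Now $f_j'(x_j)=(s_j/x_j)^\theta$, so for $z\in Q$,
$$\sum_j f_j'(x_j)(z_j-x_j)=\int_0^\infty\big[z(U_{\lambda^{-1/\theta}})-x(U_{\lambda^{-1/\theta}})\big]\,d\lambda\le0 .$$
By strict concavity, every $z\ne x$ in $Q$ has a smaller objective value. ■

**Theorem 3.2:** The optimal solution of FRA is the unique maximizer of $\sum_jf_j$ over $Q$.

*Proof.* Let $x$ be the optimal solution of FRA. Fix $\ell>0$ and write $U=U_\ell$.

Consider $k\in U$ with $x_k<b_k$. Some tight set contains $k$, for otherwise $x_k$ could be increased. Let $Z_k$ be the smallest such set. Suppose that $j\in Z_k\setminus U$ and $x_j>a_j$. Every tight set containing $k$ contains $j$, so a small shift from $x_j$ to $x_k$ stays in $\Omega'$. The shift improves the objective because $f_k'(x_k)\ge\ell^{-\theta}>f_j'(x_j)$, which is impossible.

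Let $T$ be the union of all these sets $Z_k$, possibly empty. Then $T$ is tight, and
$$x_j=b_j\ \text{ on } U\setminus T,\qquad x_j=a_j\ \text{ on } T\setminus U. \tag{6}$$

Take $\mu$ from Lemma 2.2 and put $I=\{j: s_j\ell\ge\mu p_j\}$. By (4), $I=[i]$ for some $0\le i\le n$. If $j\in T\cap U$, then $s_j\ell\ge x_j\ge\mu p_j$. If $j\notin T\cup U$, then $s_j\ell<x_j\le\mu p_j$. Hence
$$T\cap U\subseteq I\subseteq T\cup U.$$
It follows that $I\setminus T$ and $U\setminus I$ partition $U\setminus T$, while $T\setminus I$ and $I\setminus U$ partition $T\setminus U$. For every $z\in Q$, we obtain from (5) and (6) that
$$\begin{aligned}
z(U)&\le R_i+b(U\setminus I)-a(I\setminus U)\\
&\le r(T)+b(I\setminus T)-a(T\setminus I)+b(U\setminus I)-a(I\setminus U)\\
&=r(T)+b(U\setminus T)-a(T\setminus U)=x(U).
\end{aligned}$$
Lemma 3.1 completes the proof. ■

For a water level $\ell\ge0$, a user $j$, and $0\le k\le n$, define
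$$u_j(\ell)=a_j\vee(b_j\wedge s_j\ell),\qquad H_k(\ell)=R_k-\sum_{j\le k}u_j(\ell).$$
Let $\sigma(\ell)$ be the largest $k$ minimizing $H_k(\ell)$. For $k<k'$, the difference $H_{k'}-H_k$ is continuous and non-increasing. So $\sigma$ is non-decreasing and right-continuous. Put $\Lambda=\max_j b_j/s_j$, and define the *level of user $j$* by
$$\ell_j=\begin{cases}\min\{\ell\ge0:\sigma(\ell)\ge j\}, & j\le\sigma(\Lambda),\\ \Lambda, & j>\sigma(\Lambda).\end{cases}$$

**Theorem 3.3:** The optimal solution of FRA is given by $x_j=u_j(\ell_j)$.

*Proof.* Let $k_1<\dots<k_m$ be the positive values of $\sigma$ on $[0,\Lambda]$, and let $k_0=0$. For $t\ge1$, let $\lambda_t$ be the least level with $\sigma(\lambda_t)=k_t$. Then $\ell_j=\lambda_t$ for $k_{t-1}<j\le k_t$.

The index $k_{t-1}$ also minimizes $H_k(\lambda_t)$. If $\lambda_t>0$, this follows by continuity, since $\sigma=k_{t-1}$ just below $\lambda_t$. If $\lambda_t=0$, then $t=1$, and $H_k(0)=R_k-a([k])\ge0=H_0(0)$ because $a\in Q$.

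Write $\delta_k=R_k-x([k])$, so that $\delta_0=0$. For $k_{t-1}\le k\le k_t$,
$$\delta_k-\delta_{k_{t-1}}=H_k(\lambda_t)-H_{k_{t-1}}(\lambda_t)\ge0,$$
with equality at $k=k_t$. Likewise, $\delta_k-\delta_{k_m}=H_k(\Lambda)-H_{k_m}(\Lambda)\ge0$ for $k>k_m$. Thus $x\in Q$, and $\delta_{k_t}=0$ for all $t$.

Fix $\ell>0$, and let $U=U_\ell$ and $I=\{j\le k_m:\ell_j\le\ell\}$. Then $I=[k_t]$ for some $t$. If $j\in I\setminus U$, then $x_j>s_j\ell_j$, so $x_j=a_j$. If $j\in U\setminus I$, then either $j>k_m$ or $x_j<s_j\ell_j$, and in both cases $x_j=b_j$. Hence every $z\in Q$ satisfies
$$z(U)\le R_{k_t}+b(U\setminus I)-a(I\setminus U)=x(U).$$
The result follows from Lemma 3.1 and Theorem 3.2. ■

## IV. Monotone Search in a Sparse Grid

One search procedure will compute both the prefix ranks and the levels. A *sparse grid* of size $N$ has rows $1,\dots,M$ and columns $0,\dots,M'$, where $M,M'\le N$. It carries points with weights in $\mathbb{R}^2$, at most two in each row and at most two in each column. Let $F(i,k)$ be the total weight of the points with row at most $i$ and column at most $k$. In particular, $F(0,k)=0$.

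Let $\tau$ be an unknown non-decreasing map from rows to columns. We call $\tau(i)$ the *target* of row $i$. A *test* for $\tau$ receives a row $i$, columns $k<k'$, and the values $F(i,k)$ and $F(i,k')$. In constant time it returns a true statement from the following two:

- **(A)** $\tau(h)\ne k$ for every row $h\ge i$.
- **(B)** $\tau(h)\ne k'$ for every row $h\le i$.

**Theorem 4.1:** A sparse grid of size $N$ can be preprocessed in $\mathcal{O}(N\log^*N)$ time so that any non-decreasing $\tau$ with a test can afterwards be computed in $\mathcal{O}(N)$ time.

*Proof.* We describe the tables first, and then the two passes of the search, which are those of [1].

**Tables.** To build the *table of width $g$*, cut the rows into strips of $g$ consecutive rows, the last possibly shorter. For each strip, store its at most $2g$ points in column order, with the prefix sums of their weights. Do the same with rows and columns interchanged. One traversal of the points in column order and one in row order build the table in $\mathcal{O}(N)$ time.

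A *cursor* at $(i,k)$ holds $F(i,k)$. When it moves by $d$ rows in either direction, the rows to be added or removed comprise at most $d/g$ full strips and at most $2g$ other rows. Each strip needs one binary search, and each other row takes constant time. Moves across columns are symmetric. So a move of length $d$ costs $\mathcal{O}(g+d\log(2g)/g)$.

Each pass has one round for every $t$ with $0\le t\le\lfloor\log_2M\rfloor$. Round $t$ uses the width $g_t=y^2$, where $y$ is the least term exceeding $t/4$ in the tower sequence $1,2,4,16,2^{16},\dots$. Only $\mathcal{O}(\log^*N)$ distinct widths occur, and the preprocessing builds their tables. Either $y=1$ or the preceding term $\log_2 y$ is at most $t/4$. Hence
$$(t+1)^2/16\le g_t\le2^{t/2}.$$

We show below that round $t$ makes $\mathcal{O}(N/2^t)$ tests and moves, and that these moves have total length $\mathcal{O}(N)$. Since $\log(2g)/g=\mathcal{O}(g^{-3/4})$, the total time is then of order at most
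$$N\sum_t\Big(\frac{g_t}{2^t}+\frac{\log(2g_t)}{g_t}\Big)=\mathcal{O}\Big(N\sum_{t\ge0}\big(2^{-t/2}+(t+1)^{-3/2}\big)\Big)=\mathcal{O}(N).$$

**Discarding columns.** Let $X_t$ be the set of rows divisible by $2^t$, and let $C_{-1}$ be the list of all columns. For increasing $t$, we compute a sublist $C_t$ of $C_{t-1}$ with $\tau(X_t)\subseteq C_t$ and $|C_t|\le|X_t|$. Start with an empty stack, and process each $k'\in C_{t-1}$ in increasing order:

1. While the stack has height $m\ge1$ and top entry $k$, run the test on $(m2^t,k,k')$. On answer (A), pop $k$. On answer (B), leave the loop.
2. Push $k'$ unless the stack has height $|X_t|$.

The entry at height $m$ is not the target of any row of $X_t$ smaller than $m2^t$. This is vacuous for $m=1$, and otherwise follows from the answer (B) that preceded its push. Together with (A), it shows that a popped column is not the target of any row of $X_t$. The same holds for a column that is not pushed, since it received (B) at the last row of $X_t$. The final stack can therefore serve as $C_t$.

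The cursor starts at $(0,0)$ and is kept at $(m2^t,k')$, where $m$ is the current height. An entry $k$ at height $m$ stores $F(m2^t,k)$ when it is pushed, so every test has its inputs. The cursor's column only increases, and each push or pop changes its row by $2^t$. As $|C_{t-1}|=\mathcal{O}(N/2^t)$, the claimed bounds hold.

**Recovering targets.** For decreasing $t$, process the rows $i$ that are odd multiples of $2^t$, in increasing order. The targets of the rows $i\pm2^t$ are already known whenever these rows exist. The candidates for $\tau(i)$ are the columns of $C_t$ between these two targets, inclusive, where a missing row imposes no bound.

Scan the candidates in increasing order, keeping one survivor and its value of $F$. Each test at row $i$ rules out either the survivor or the new candidate, so the last survivor is $\tau(i)$. Each candidate range begins where the preceding one ends. Hence there are $\mathcal{O}(|C_t|+|X_t|)=\mathcal{O}(N/2^t)$ tests and moves. Starting from $(0,0)$, the cursor never decreases either coordinate, so the total length is $\mathcal{O}(N)$. ■

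## V. A Two-Search Algorithm

### A. Computing the Prefix Ranks

This subsection does not use (4), and is valid for any numbering of the users. Let $v^i$ agree with $b$ on $[i]$ and with $a$ elsewhere. Put $D_i=r-v^i$, and let $T_i$ be the maximal minimizer of $D_i$. Then (5) becomes
$$R_i=b([i])+D_i(T_i). \tag{7}$$

Give each user $j$ an *upper token* of value $b_j$ and a *lower token* of value $a_j$. The *key* of a token is its value divided by $p_j$. Number the tokens $1,\dots,2n$ by non-increasing key, with upper tokens first in ties. This is a merge of two of the orders (1). Let $j(k)$ and $c_k$ be the user and the value of token $k$.

In row $i$, the *live* token of user $j$ is its upper token if $j\le i$, and its lower token otherwise. Its value is $v^i_j$. For $0\le i\le n$ and $0\le k\le2n$, let $S_{ik}$ be the set of users whose live token in row $i$ has number at most $k$. Each upper token precedes the lower token of the same user, so $S_{ik}$ grows with both $i$ and $k$.

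We say that a set $T$ *absorbs* token $k$ if $j(k)\in T$ and $c_k\ge\partial_{j(k)}(T)$. By (2), every superset of $T$ then absorbs $k$ too. Moreover, if $T$ absorbs $k$, then
$$D_i(Z)\le D_i(Y)\quad\text{whenever } T\subseteq Y\subseteq Z \text{ and } Z\setminus Y\subseteq S_{ik}. \tag{8}$$
Indeed, (3) and the order of the keys give
$$r(Z)-r(Y)\le \frac{c_k}{p_{j(k)}}\,p(Z\setminus Y)\le v^i(Z\setminus Y).$$

Let $\tau(i)$ be the last token absorbed by $T_i$, whether live or not, and let $\tau(i)=0$ if there is none.

**Lemma 5.1:** The map $\tau$ is non-decreasing, and $T_i=S_{i,\tau(i)}$.

*Proof.* For $i\le h$, Lemma 2.1 gives
$$D_h(T_i\cup T_h)-D_h(T_h)\le D_i(T_i)-D_i(T_i\cap T_h)\le0.$$
Hence $T_i\subseteq T_h$, and so $\tau(i)\le\tau(h)$.

For $j\in T_i$, the inequality $D_i(T_i)\le D_i(T_i\setminus\{j\})$ says that $T_i$ absorbs the live token of $j$. Thus $T_i\subseteq S_{i,\tau(i)}$. If $\tau(i)=0$, both sets are empty. Otherwise (8) gives $D_i(S_{i,\tau(i)})\le D_i(T_i)$, and the two sets are equal by the maximality of $T_i$. ■

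**Lemma 5.2:** Let $k<k'$, $S=S_{ik}$ and $S'=S_{ik'}$. If $S'$ absorbs $k'$ and $D_i(S')\le D_i(S)$, then (A) holds. Otherwise (B) holds.

*Proof.* Suppose that both conditions hold, but $\tau(h)=k$ for some $h\ge i$. Let $T=T_h=S_{hk}$, so that $S\subseteq S'\cap T$. For $j\in(S'\cap T)\setminus S$, the live token of $j$ in row $i$ comes after $k$. It is therefore not absorbed by $T$, which means that $v^i_j<\partial_j(T)$. Adding these users to $S$ one at a time and using (2), we get
$$D_i(S'\cap T)\ge D_i(S)\ge D_i(S').$$
By Lemma 2.1,
$$D_h(S'\cup T)-D_h(T)\le D_i(S')-D_i(S'\cap T)\le0.$$
The maximality of $T$ gives $S'\subseteq T$. Then $T$ absorbs $k'>\tau(h)$, a contradiction. So (A) holds.

For the second assertion, suppose that (B) fails, so $\tau(h)=k'$ for some $h\le i$. We show that both conditions hold. The set $T=T_h=S_{hk'}$ absorbs $k'$ and is contained in $S'$, so $S'$ absorbs $k'$. By Lemma 2.1,
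$$D_i(T\cup S)-D_i(S)\le D_h(T)-D_h(T\cap S)\le0.$$
Combining this with (8) yields $D_i(S')\le D_i(T\cup S)\le D_i(S)$. ■

**Theorem 5.3:** Given the orders by $a_j/p_j$ and $b_j/p_j$, and after $\mathcal{O}(n\log^*n)$ preprocessing independent of $\phi$, the numbers $R_1,\dots,R_n$ can be computed in $\mathcal{O}(n)$ time.

*Proof.* Take rows $1,\dots,n$ and columns $0,\dots,2n$. In row $j$, put the weight $(p_j,b_j)$ in the column of the upper token of $j$, and $(-p_j,-a_j)$ in the column of its lower token. This is a sparse grid independent of $\phi$, and
$$\big(p(S_{ik}),\,v^i(S_{ik})\big)=\big(p(S_{0k}),\,a(S_{0k})\big)+F(i,k).$$
The first term on the right is tabulated for all $k$ in linear time. Whether $j(k')\in S_{ik'}$ is decided by comparing two token numbers. Lemma 5.2 is therefore a constant-time test, using at most three rank values.

Theorem 4.1 yields $\tau$. One monotone walk through the cells $(i,\tau(i))$, using the table of width $1$, then gives all $R_i$ by Lemma 5.1 and (7). ■

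### B. Computing the Levels

Merge the orders by $a_j/s_j$ and $b_j/s_j$ into a list of *breakpoints* $e_1\le\dots\le e_{2n}=\Lambda$, and put $e_0=0$. We find $\sigma$ at the breakpoints by a second search. Between breakpoints we use a lower-envelope scan, as in the taut-string method surveyed in [2].

**Theorem 5.4:** Given these two orders, and after $\mathcal{O}(n\log^*n)$ preprocessing independent of $\phi$, the levels $\ell_1,\dots,\ell_n$ can be computed from $R_1,\dots,R_n$ in $\mathcal{O}(n)$ time.

*Proof.* We have
$$u_j(\ell)=a_j+(s_j\ell-a_j)^+-(s_j\ell-b_j)^+.$$
Take rows $1,\dots,2n$ and columns $0,\dots,n$. In column $j$, put the weight $(s_j,-a_j)$ in the row of the breakpoint $a_j/s_j$, and $(-s_j,b_j)$ in the row of $b_j/s_j$. This sparse grid is independent of $\phi$. Writing $F=(F_1,F_2)$, we get
$$H_k(e_i)=R_k-a([k])-F_1(i,k)\,e_i-F_2(i,k).$$
Ties among breakpoints do not affect this formula, because a term whose breakpoint equals $e_i$ vanishes at $e_i$.

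Let the target of row $i$ be $\sigma(e_i)$. Since $H_{k'}-H_k$ is non-increasing, (A) holds when $H_{k'}(e_i)\le H_k(e_i)$, and (B) holds otherwise. Theorem 4.1 gives all the targets, and a direct scan gives $\sigma(0)$. The users $j\le\sigma(0)$ have level $0$, and the users $j>\sigma(\Lambda)$ have level $\Lambda$.

Now consider each $i$ with $k=\sigma(e_{i-1})<k'=\sigma(e_i)$. The users $k<j\le k'$ have their levels in $(e_{i-1},e_i]$. On $[e_{i-1},e_i]$, we have $k\le\sigma\le k'$, and each $u_j$ equals one of $a_j$, $s_j\ell$ and $b_j$ throughout. So the functions $H_j-H_k$ for $k\le j\le k'$ are lines with non-increasing slopes. Running sums give their coefficients in $\mathcal{O}(k'-k)$ time.

Among parallel lines keep only the lowest, preferring the largest index in a tie. As the slopes are already sorted, the usual stack scan computes the lower envelope in $\mathcal{O}(k'-k)$ time. Its pieces describe $\sigma$ on the interval, with each vertex assigned to the piece on its right. They therefore give $\ell_{k+1},\dots,\ell_{k'}$. The differences $k'-k$ sum to at most $n$. ■

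### C. The Complete Algorithm

The algorithm **Chain-FRA** has three stages.

**Sorting:** Compute the five orders (1), and renumber the users according to (4).

**Preprocessing:** Build the two sparse grids and their tables.

**Allocation:** Compute the prefix ranks, then the levels, and return $x_j=u_j(\ell_j)$.

Theorems 3.3, 5.3 and 5.4 together give our main result.

**Theorem 5.5:** Let $\phi$ be concave and strictly increasing with $\phi(0)=0$, let $a\in\Omega$, and let $b\ge a$ be positive. Then **Chain-FRA** solves FRA exactly and deterministically in $\mathcal{O}(n\log n)$ time. Its first two stages do not involve $\phi$. The preprocessing stage takes $\mathcal{O}(n\log^*n)$ time and space. The allocation stage takes $\mathcal{O}(n)$ time, and it accesses $\phi$ only through $\mathcal{O}(n)$ rank values $\phi(p(S))$.

The same bounds hold for the weighted sum-rate problem of [19].

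**Corollary 5.6:** Given the orders by $w_j$, $a_j/p_j$ and $b_j/p_j$, a maximizer of $\sum_jw_jx_j$ over $\Omega'$ can be found in $\mathcal{O}(n)$ time after $\mathcal{O}(n\log^*n)$ preprocessing independent of $\phi$.

*Proof.* Number the users by non-increasing $w_j$. The maximal vectors of $\Omega'$ are the bases of the bi-truncated rank function [18, Lemma 2.7]. By the greedy theorem [4], the vector $x_i=R_i-R_{i-1}$ is optimal. Apply Theorem 5.3. ■

## VI. Lower Bounds

Both lower bounds start from the Gaussian instance
$$\phi(q)=\ln(1+q),\qquad p_j=1,\quad a_j=0,\quad b_j=1, \tag{9}$$
in which $\Omega'=\Omega$. Let $\gamma_k=\phi(k)-\phi(k-1)$ for $k\in[n]$. These numbers are positive and distinct. By [4], the polytope $\{x\in\Omega:x(E)=\phi(n)\}$ is the convex hull of the $n!$ permutations of $\gamma$.

We fix $\theta$ and regard $s$ as the input; for $\theta=1$ it is simply $w$. Note that $f_j'(s_j)=1$ for all $j$. Hence, when $s(E)=\phi(n)$, the optimal solution equals $s$ if and only if $s\in\Omega$.

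An *algebraic computation tree* uses real constants, the four arithmetic operations, square roots, and sign tests. The rank values in (9) are constants, so a rank oracle gives such a tree no further power. Ben-Or [3] proved that a tree deciding membership in a subset of $\mathbb{R}^n$ with $\nu$ connected components has depth at least $c\log\nu-c'n$, for absolute constants $c,c'>0$.

**Theorem 6.1:** Every algebraic computation tree that solves the instances (9) for all positive $s$ has depth at least a constant times $n\log n$, for all large $n$.

*Proof.* Let
$$W=\{s\in\Omega: s(E)=\phi(n),\ \|s\|_2=\|\gamma\|_2\}.$$
The permutations of $\gamma$ all have norm $\|\gamma\|_2$, and every other point of their convex hull has smaller norm. So $W$ consists of $n!$ isolated points.

To decide whether $s\in W$, check that $s$ is positive and satisfies the two equations, solve FRA, and compare the solution with $s$. This adds $\mathcal{O}(n)$ to the depth. Ben-Or's theorem with $\nu=n!$ gives the bound. ■

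**Theorem 6.2:** Suppose that a deterministic algorithm solves FRA for every strictly concave increasing $\phi$ with $\phi(0)=0$, and learns about $\phi$ only by evaluating it. Then it makes at least $n$ evaluations on some instance with $n$ users.

*Proof.* Run the algorithm on (9) with $s=\gamma$. It must return $\gamma$. If it makes fewer than $n$ evaluations, then some $k\in[n]$ is not queried.

Choose a smooth function $\beta$ with $\beta(k)=1$, supported on a small compact interval that avoids $0$ and all queried points. For small $\varepsilon>0$, the function $\phi-\varepsilon\beta$ is still strictly concave and increasing. On this function the algorithm receives the same answers and again returns $\gamma$. But $\gamma([k])=\phi(k)$ now exceeds the rank of $[k]$, a contradiction. ■

## VII. Conclusion

Weighted $\theta$-fair allocation over a generalized symmetric polymatroid with box constraints has the same optimum as a relaxation with a single chain of constraints. Two monotone searches build and solve this relaxation. The resulting algorithm takes $\mathcal{O}(n\log n)$ time and $\mathcal{O}(n)$ rank evaluations, and both bounds are optimal in the models of Section VI. Apart from sorting, its only superlinear step is the $\mathcal{O}(n\log^*n)$ construction of the tables. Whether FRA can be solved in linear time from the five sorted lists alone remains open.
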